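# Rigidity of the volume density hypothesis in kernel estimation on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel density estimator on a Riemannian manifold divides by the volume density function, and its bandwidth is kept below the injectivity radius. A consistency theory for strongly mixing processes also assumes that the volume density is continuous and bounded away from zero on the whole manifold. We show that this is a rigidity condition. On a closed real-analytic manifold of any dimension $d\ge2$ with strictly quarter-pinched negative curvature, the estimator is continuous for all samples at one bandwidth above the injectivity radius if and only if the curvature is constant. Without any curvature assumption, we classify the closed orientable real-analytic surfaces satisfying the hypothesis: they are the hyperbolic surfaces, the flat tori, and an infinite-dimensional family of Liouville tori. For smooth closed orientable surfaces of positive genus, we give an exact local criterion around a shortest noncontractible geodesic.

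**Keywords** Riemannian manifolds · Kernel density estimation · Volume density · Cut locus · Liouville metrics · Rigidity

**Mathematics Subject Classification** 53C24 · 53C22 · 37D40 · 62G07

## 1 Introduction

Pelletier [17] adapted kernel density estimation to a Riemannian manifold $M$ by dividing a radial kernel by the volume density $\theta_p$. Henry and Rodriguez [7] obtained asymptotic results for this estimator. Gbaguidi Amoussou, Djibril Moussa, Ogouyandjou and Diop [6] treated joint densities, conditional densities and conditional expectations of strongly mixing processes. All these works keep the bandwidth below the injectivity radius. The theorems of [6] are stated under a further global hypothesis, whose label we keep:

**H4** Each $\theta_p$, $p\in M$, is continuous on all of $M$ and has a positive infimum.

Both restrictions concern the cut locus, where a point may be reached by several shortest geodesics, each with its own volume density. We ask which closed manifolds satisfy H4, and when the bandwidth can pass the injectivity radius without producing a discontinuous estimate.

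There is no conflict between the geodesics if $\theta$ depends only on distance, that is, if $M$ is harmonic. The closest rigidity results concern this case. Szabó [19] treated compact simply connected harmonic manifolds, and [1,3,5] treat closed negatively curved manifolds whose horospheres have constant mean curvature. Those hypotheses constrain all geodesics, whereas H4 only compares shortest geodesics with the same endpoints. On surfaces, our results are also related to Ivory's theorem and its converse by Blaschke and Zwirner (see [10]), and to the theorem of Itoh and Kiyohara [9] that cut loci of ellipsoids lie in coordinate lines. We know of no earlier rigidity theorem for H4.

We prove three results.

- Let $M$ be closed and analytic, of any dimension $d\ge 2$, with sectional curvature in $[-b^2,-1]$ for some $b<2$. Then $\theta$ is continuous slightly beyond the injectivity radius only if the curvature is constant (Theorem 3.7).
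- A closed orientable analytic surface satisfies H4 exactly when it has constant nonpositive curvature or is one of the Liouville tori of Theorem 3.5.
- On a smooth closed orientable surface, continuity of $\theta$ near the antipodal pairs of a shortest noncontractible geodesic is equivalent to an explicit integrable form of the metric around it (Theorem 3.4).

These results concern H4 and large bandwidths. They do not contradict consistency as the bandwidth tends to zero, which only involves $\theta$ near the diagonal.

Section 2 collects the tools. Section 3 contains the main results and their proofs. Section 4 gives examples and a consequence for mixing samples, and Sect. 5 lists what remains open.

## 2 Preliminaries

### 2.1 Some notions on cut loci

Throughout, $(M,g)$ is a smooth closed connected manifold of dimension $d\ge2$, with distance $\rho$. Analytic means real-analytic. A *minimizer* is a unit-speed minimizing geodesic. See [2,18] for background.

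For a geodesic $\sigma:[0,r]\to M$, let $\mathcal A$ be the normal Jacobi tensor with $\mathcal A(0)=0$ and $\mathcal A'(0)=I$. Put
$$j(\sigma)=\det\mathcal A(r),\qquad \theta(\sigma)=r^{1-d}j(\sigma).$$
These numbers are unchanged when $\sigma$ is reversed. For a minimizer they are nonnegative, and they vanish exactly when its endpoints are conjugate. If $q\notin\mathrm{Cut}(p)$, then $\theta_p(q)$ and $j(p,q)$ denote their values on the minimizer from $p$ to $q$.

We call $(p,q)$ a *double pair* if exactly two minimizers join $p$ to $q$, and neither has conjugate endpoints. Near such a pair, $\rho=\min(\rho_1,\rho_2)$ with smooth branches $\rho_i$. The hypersurface $\Sigma=\{\rho_1=\rho_2\}$ consists of double pairs. We write $j_i,\theta_i$ for the values on the two branches.

A closed curve is *tight* if it is shortest among the loops whose class lies outside some proper normal subgroup $N$ of $\pi_1(M)$. For trivial $N$ it is a *systole*. The following lemma is standard.

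**Lemma 2.1** *A tight curve $c$ of length $\ell$ is a simple closed geodesic, and every minimizer between two of its points is an arc of $c$. The antipodal pairs $(c(s),c(s+\ell/2))$ are double pairs. On an orientable surface, $c:\mathbb R\to M$ has no conjugate points.*

*Proof* Split $c$ into two arcs and join their endpoints by a minimizer $\sigma$. One of the two resulting loops lies outside $N$, and its length is at most $\ell$. It is therefore a closed geodesic of length $\ell$ sharing an arc with $c$, so $\sigma$ is the other arc. This proves the first assertion.

The index form of $c$ is nonnegative on periodic fields, which excludes conjugate points at distance less than $\ell$. On an orientable surface with curvature $\kappa$, the first periodic eigenfunction $u>0$ of $-u''-\kappa u$ satisfies $u''+\kappa u\le0$. Sturm comparison then excludes all conjugate points. □

**Definition 2.2** A tight geodesic is *balanced* if $\theta_1=\theta_2$ at all double pairs in some neighborhood of its set of antipodal pairs.

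### 2.2 Quadratic integrals on surfaces

A *Liouville metric* has the form
$$(F(x)+G(y))(dx^2+dy^2).\tag{2.1}$$
Its geodesic flow has the integral $(Gp_x^2-Fp_y^2)/(F+G)$, whose trace-free part is $(p_x^2-p_y^2)/2$.

In a conformal coordinate $z$, the trace-free part of any quadratic form in the momenta is $\mathrm{Re}(\varpi p_z^2)$. We call $\varpi\,\partial_z^2$ its *coefficient*. It is a section of $T^{2}$, where $T$ is the holomorphic tangent bundle.

**Theorem 2.3** [12,13] *On a connected oriented surface:*

(i) *The coefficient of a quadratic integral is holomorphic. If it equals $\partial_z^2$ on a convex coordinate domain, the metric there has the form (2.1) with $z=x+iy$.*

(ii) *The quadratic integrals, including the energy, form a real vector space of dimension at most 6. The dimension is 6 only if the curvature is constant.*

(iii) *If the surface is analytic and simply connected, a quadratic integral on a connected open set extends uniquely to the whole surface.*

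Part (iii) is Nomizu's continuation argument [15]. It applies because quadratic integrals are the parallel sections of an analytic connection.

### 2.3 Useful results on geodesic flows

On the unit tangent bundle $SM$, let $\mathcal X$ generate the geodesic flow $\varphi_t$. Let $\nabla^{\mathrm v}$ and $\nabla^{\mathrm h}$ be the vertical and horizontal gradients, both with values in $v^\perp$. By [16, Sect. 2],
$$[\mathcal X,\mathrm{div}^{\mathrm v}]=-\mathrm{div}^{\mathrm h},\qquad \mathrm{div}^{\mathrm h}\nabla^{\mathrm v}-\mathrm{div}^{\mathrm v}\nabla^{\mathrm h}=(d-1)\mathcal X.\tag{2.2}$$

In negative curvature, the flow is Anosov and mixing for Liouville measure [11]. The deck group $\Gamma$ acts minimally on the ideal boundary of the universal cover $\tilde M$, and $\mathrm{inj}(M)$ is half the length of a systole.

**Theorem 2.4** [8] *If the sectional curvature lies in $[-b^2,-1]$ with $b<2$, the stable and unstable bundles $E^s,E^u$ are $C^1$. Consequently, $\Gamma$ acts by $C^1$ diffeomorphisms on the ideal boundary, identified with a unit sphere $S_o\tilde M$.*

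**Theorem 2.5** [1,3,5] *A closed negatively curved manifold whose horospheres all have the same constant mean curvature is locally symmetric.*

For $d=2$, Theorem 2.5 follows directly from the Riccati equation.

## 3 Main results

### 3.1 The estimator and its critical bandwidth

Let $K$ be continuous, positive on $[0,1)$ and zero on $[1,\infty)$. Pelletier's estimator is
$$\hat f_n(x)=\frac1{nh^d}\sum_{i=1}^n\frac{K(\rho(X_i,x)/h)}{\theta_{X_i}(x)}.\tag{3.1}$$
For any $h$, it is defined off the cut loci of the observations. We call it continuous if it extends continuously to $M$. Renormalizing its terms to have equal mass changes nothing below.

Let $h_*\in[\mathrm{inj}(M),\infty]$ be the supremum of the $h$ such that $\theta(\sigma)$ is positive and depends only on the endpoints of $\sigma$, for all minimizers of length less than $h$.

**Lemma 3.1** *The estimator (3.1) is continuous for every sample if $h<h_*$, and fails to be so for some sample if $h>h_*$. Hypothesis H4 holds if and only if $h_*=\infty$. A tight geodesic of length $\ell<2h_*$ is balanced.*

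*Proof* Every minimizer from $p$ to $q$ is a limit of its proper initial segments, which end outside $\mathrm{Cut}(p)$. Conversely, minimizers from $p$ to points $q_n\to q$ subconverge to a minimizer to $q$. Thus the limit values of $\theta_p$ at $q$ are exactly the numbers $\theta(\sigma)$, over all minimizers $\sigma$ from $p$ to $q$. The assertions follow. □

### 3.2 Balanced geodesics on smooth surfaces

In this part $M$ is an oriented surface. We begin with two lemmas.

**Lemma 3.2** *Near a double pair, $\theta_1=\theta_2$ on $\Sigma$ if and only if $\Sigma=\{(p,q):a(p)=\tilde a(q)\}$ for two real-valued submersions $a,\tilde a$.*

*Proof* Let $v_i,u_i$ be the initial and final velocities of the two minimizers, and let $\iota$ be rotation by a right angle. The first variation formula and the Jacobi equation give $\nabla_p\rho_i=-v_i$, $\nabla_q\rho_i=u_i$ and
$$\partial_p\partial_q\rho_i(\xi,\zeta)=-\langle\xi,\iota v_i\rangle\langle\zeta,\iota u_i\rangle/j_i.\tag{3.2}$$

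Put $E=\rho_1-\rho_2$, and take nonzero vectors $\xi\in\ker d_pE$ and $\zeta\in\ker d_qE$. The distinct vectors $v_1,v_2$ are mirror images in $\mathbb R\xi$, so $\langle\xi,\iota v_2\rangle=-\langle\xi,\iota v_1\rangle\ne0$. The same holds at $q$. Hence
$$\partial_p\partial_qE(\xi,\zeta)=(j_2^{-1}-j_1^{-1})\langle\xi,\iota v_1\rangle\langle\zeta,\iota u_1\rangle .$$
The left side vanishes on $\Sigma$ exactly when the line $\ker d_pE$ stays fixed as $q$ moves along $\{E(p,\cdot)=0\}$.

If this happens, these lines form a smooth line field in $p$. Let $a$ be a local first integral of it. Each curve $\{E(\cdot,q)=0\}$ is tangent to the field, so it is a level curve $a=\tilde a(q)$. The function $\tilde a$ is a submersion because $d_qE\neq0$.

Conversely, if $\Sigma$ has the stated form, then $\ker d_pE=\ker da$ does not depend on $q$. □

**Lemma 3.3** *Suppose that along a geodesic segment of (2.1), $x$ changes by a nonzero period $P$ of $F$. Then another geodesic with the same initial point and length has the same change in $y$, and changes $x$ by $-P$.*

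*Proof* In the time $\tau$ given by $dt=(F+G)d\tau$, unit-speed geodesics satisfy
$$x''=F'/2,\quad y''=G'/2,\quad x'^2=F-k,\quad y'^2=G+k$$
for a constant $k$. Since $x$ covers a full period, $F\ge k$ everywhere. A zero of $F-k$ would be an equilibrium, which $x$ could not reach. So $F>k$.

Reverse the initial value of $x'$ and keep $y(\tau)$. The integrals $\int(F-k)^{-1/2}dx$ and $\int F(F-k)^{-1/2}dx$ take the same values on all intervals of length $|P|$. The new geodesic therefore completes the change $-P$ in the same $\tau$-time and with the same length. □

**Theorem 3.4** *A tight geodesic $c$ on a smooth closed orientable surface is balanced if and only if it has a neighborhood $(\mathbb R/L\mathbb Z)\times(-\varepsilon,\varepsilon)$ with a metric (2.1), where $c=\{y=0\}$ and $F(x+L/2)=F(x)$.*

*Proof* In such a neighborhood, Lemma 3.3 gives $\Sigma=\{x(q)-x(p)=L/2\}$ near the antipodal pairs. So $c$ is balanced by Lemma 3.2. We prove the converse in three steps, with $\ell$ the length of $c$.

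**Step 1: Coordinates.** For $p$ near $c$, define $a(p)\in\mathbb R/\ell\mathbb Z$ by $(p,c(a(p)+\ell/2))\in\Sigma$. By the implicit function theorem, $a$ is smooth. We have $a(c(s))=s$, and the level curves of $a$ cross $c$ orthogonally. Lemma 3.2 and the symmetry of $\Sigma$ give
$$\Sigma=\{a(q)=a(p)+\ell/2\}$$
near the antipodal pairs.

Lift to the universal cover of a thin tube around $c$. Choose a coordinate $y$ that is constant on the orthogonal trajectories of the level curves and vanishes on $c$. For $a\in[-\ell,3\ell]$ and small $y$,
$$g=A(a,y)\big(da^2+dy^2/B(a,y)\big),\qquad A(a,0)=1.$$
Set $Q_a(y,\eta)=A(a,y)-B(a,y)\eta^2$. A function $\psi$ with unit gradient satisfies $\psi_a^2=Q_a(y,\psi_y)$.

**Step 2: A conservation law.** The field $W=(\partial_a,\partial_a)$ on pairs of points is tangent to $\Sigma$, so $W\rho_1=W\rho_2$ there. At each endpoint, the two velocities are mirror images in the tangent to the level curve of $a$, so also $W\rho_1=-W\rho_2$. Thus $W\rho_1=0$.

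It follows that the length of the geodesic from $(a,y)$ to $(a+\ell/2,z)$ is a function $S(y,z)$ independent of $a$, and that
$$Q_a(y,S_y)=Q_{a+\ell/2}(z,S_z).\tag{3.3}$$
By (3.2), $S_{yz}\neq0$.

The deck transformation has the form $(a,y)\mapsto(a+\ell,k(y))$, with $k$ increasing and $k(0)=0$. It gives $S(k(y),k(z))=S(y,z)$. If $k$ were not the identity near 0, the iterates of $k$ or $k^{-1}$ would contract some small interval to a point. Then $S$ would be constant on the square of that interval, contradicting $S_{yz}\ne0$. So the coordinates descend to $M$, and $Q_{a+\ell}=Q_a$.

Define $\Phi(y,-S_y)=(z,S_z)$ near the origin. This is the transition map of the geodesic flow from level $a$ to level $a+\ell/2$, for every $a$. Equation (3.3) reads
$$Q_{a+\ell/2}\circ\Phi=Q_a.\tag{3.4}$$
Hence every $Q_a$ is invariant under $\Phi^2$.

**Step 3: Separation of variables.** Since $c$ has no conjugate points, the curves $\Phi^{2n}(\{y=0\})$, $0\le n\le3$, are pairwise transverse at the origin. The last three are graphs $\eta=\eta_n(y)$ with distinct slopes. Two of them therefore satisfy $\eta_m(y)^2\neq\eta_n(y)^2$ for $0<|y|<\varepsilon$.

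Consider a $\Phi^2$-invariant function $\alpha_1(y)-\alpha_2(y)\eta^2$ vanishing on $\{y=0\}$. It vanishes on both graphs, so $\alpha_1=\alpha_2=0$ for $|y|<\varepsilon$. Put $\beta(a)=B(a,0)$ and apply this observation to
$$\frac{Q_a-1}{\beta(a)}-\frac{Q_0-1}{\beta(0)}.$$
We obtain $Q_a=1+\beta(a)\big(A_0(y)-B_0(y)\eta^2\big)$ for some functions $A_0,B_0$. That is,
$$g=\big(1/\beta(a)+A_0(y)\big)\big(\beta(a)\,da^2+dy^2/B_0(y)\big).$$
By (3.4), the ratio $\beta(a+\ell/2)/\beta(a)$ is a positive constant. Its square is 1, so $\beta$ has period $\ell/2$. Reparametrizing $a$ and $y$ separately gives the result. □

### 3.3 Classification of analytic surfaces

A *doubled Liouville torus* is $\mathbb R^2/(L\mathbb Z\times L'\mathbb Z)$ with a metric (2.1) such that $F(x+L/2)=F(x)$ and $G(y+L'/2)=G(y)$.

**Theorem 3.5** *Let $M$ be a closed orientable analytic surface.*

(i) *If $M$ has genus at least 2 and a balanced systole, then its curvature is constant.*

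(ii) *$M$ satisfies H4 if and only if it has constant nonpositive curvature, or is a doubled Liouville torus in which no minimizer has conjugate endpoints.*

*The sufficiency in (ii) also holds for smooth metrics.*

*Proof* **Step 1: Genus at least 2.** We apply Kolokoltsov's degree argument [12] to a Wronskian. By Theorems 3.4 and 2.3(iii), $\tilde M$ has a quadratic integral with nonzero coefficient. Let $V$ be the complex span of the coefficients of all quadratic integrals of $\tilde M$, and let $n=\dim_{\mathbb C}V$. The energy has coefficient zero, so $1\le n\le5$.

The Wronskian of a basis of $V$ is a nonzero holomorphic section of
$$T^{\,2n-n(n-1)/2}=T^{\,n(5-n)/2}.$$
Deck transformations preserve $V$, so they multiply the Wronskian by constants. It therefore descends to a section over $M$ of this bundle tensored with a flat line bundle. Its number of zeros is $n(5-n)\chi(M)/2$.

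Since $\chi(M)<0$, we must have $n=5$. The space of quadratic integrals then has dimension 6, and Theorem 2.3(ii) proves (i).

**Step 2: A balanced geodesic on a torus.** Write $M=\mathbb C/\Lambda$ and $g=\lambda|dz|^2$. Let $c$ be tight and balanced, and normalize its period in $\Lambda$ to be 1. The integral supplied by Theorem 3.4 extends to $\mathbb C$. Its coefficient is entire and 1-periodic, say $\varpi=\sum_kc_ke^{2\pi ikz}$.

Fix a nonreal $\tau\in\Lambda$. The translates of $\varpi$ by $\mathbb Z\tau$ span a finite-dimensional space, and the multipliers $e^{2\pi ik\tau}$ have distinct moduli. So the sum is finite.

Suppose $\varpi$ is not constant. Translating by $n\tau$, rescaling by positive numbers and passing to a subsequential limit, we obtain an integral with coefficient $c'e^{2\pi ikz}$, where $c'\ne0$ and $k\neq0$. This coefficient is $\partial_w^2$ in a coordinate $w=c''e^{-\pi ikz}$. On a lift of the half-plane $\mathrm{Re}\,w>0$, Theorem 2.3(i) gives
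$$F(\mathrm{Re}\,w)+G(\mathrm{Im}\,w)=\frac{\lambda}{\pi^2k^2|w|^2}.$$
Letting $\mathrm{Re}\,w\to\infty$ shows that $G$ is constant. Letting $\mathrm{Im}\,w\to\infty$ then gives $F+G=0$, which is impossible.

Thus $\varpi$ is constant, and the Liouville coordinate near $c$ is affine in $z$. So $c$ is a straight line, and $\lambda=F(x)+G(y)$ on $\mathbb C$, with the $x$-axis along $c$. By analyticity, $F$ is invariant under half the period of $c$.

**Step 3: Necessity on a torus.** Assume H4. Let $c$ be a systole, and let $\bar c$ be tight for an index-two subgroup containing the class of $c$. Both are balanced, so Step 2 applies to both. Their classes are primitive and distinct up to sign, so the two lines are not parallel.

Every Fourier frequency of $\lambda$ is parallel or orthogonal to $c$, and likewise for $\bar c$. Unless $\lambda$ is constant, $c$ and $\bar c$ are therefore orthogonal. They meet only once, because a minimizer between two common points would be an arc of both. Hence their periods form a basis of $\Lambda$, and $M$ is a doubled Liouville torus. Positivity of $\theta$ excludes minimizers with conjugate endpoints.

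**Step 4: The sphere, and sufficiency.** Suppose no minimizer has conjugate endpoints. Near a cut point of $p$, the function $\rho(p,\cdot)$ is then the minimum of finitely many smooth functions, say $k\ge2$, with distinct unit gradients. So $\mathrm{Cut}(p)$ is a finite graph, of degree $k$ at that point. In particular it has no endpoints. It is also a deformation retract of $M\setminus\{p\}$. On a sphere it would be a tree, so H4 fails there.

On a doubled Liouville torus, Lemma 3.3 shows that $\mathrm{Cut}(p)$ contains
$$\{x=x(p)+L/2\}\cup\{y=y(p)+L'/2\}.$$
Both graphs are connected with Euler characteristic $-1$, so they differ by attached trees. As there are no endpoints, they coincide. Lemma 3.2 gives $\theta_1=\theta_2$ on the edges. Passing to the limit along the edges gives equality of the four values at the vertex. Hence H4 holds.

Finally, in constant nonpositive curvature, $\theta$ is a continuous function of distance and is at least 1. □

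### 3.4 Rigidity in arbitrary dimension

In this part the sectional curvature lies in $[-b^2,-1]$, with $b<2$. For $v\in S_p\tilde M$ and $r\ge1$, let $\sigma_v$ be the geodesic with initial velocity $v$, and let $q=\sigma_v(r)$. Define, at $p$,
$$\mathcal H_r(v)=\mathrm{Hess}\,\rho(q,\cdot),\qquad U_r(v)=\mathrm{tr}\,\mathcal H_r(v),\qquad Y_r(v)=\nabla\log j(q,\cdot).$$
These descend to $SM$, and $\langle Y_r(v),v\rangle=-U_r(v)$. We write $Y_r^\perp$ for the component orthogonal to $v$.

**Lemma 3.6** (a) *There are continuous limits $\mathcal H,U,Y$ on $SM$, with $\mathcal H_r-\mathcal H=O(e^{-2r})$ and $Y_r-Y=O(re^{-r})$. Moreover $U_r\to U$ in $C^1$, and $Y$ is uniformly Lipschitz along strong stable leaves.*

(b) *Let $v_0,v_1\in S_p\tilde M$ satisfy $\rho(\sigma_{v_0}(r),\sigma_{v_1}(r))\le C_0$. Then, with constants depending only on $M$ and $C_0$,*
$$v_1-v_0=O(e^{-r}),\qquad \mathcal H_r(v_1)-\mathcal H_r(v_0)=O(e^{-r}),\qquad Y_r(v_1)-Y_r(v_0)=O(r^2e^{-r}),$$
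$$U_r(v_1)-U_r(v_0)=\langle\nabla^{\mathrm v}U_r(v_0),v_1-v_0\rangle+O(re^{-2r}).$$

*Proof* **Step 1: Variation formulas.** Let $R(t)$ be the Jacobi operator in a parallel normal frame along $\sigma_v$. It is a fixed smooth function on the compact frame bundle of $M$, evaluated along the frame flow.

The linearized frame flow is described by $(J,J',\Omega)$. Here $J$ is a Jacobi field, and the infinitesimal rotation $\Omega$ is a primitive of the curvature tensor evaluated on $(\sigma_v',J)$. So the linearized flow has norm $O(e^{bt})$. The variation $\delta R$ is linear in $(J,J',\Omega)$, with coefficients smooth in the frame.

For $1\le r\le\infty$, let $D''+RD=0$ with $D(0)=I$ and $D(r)=0$. Then $\mathcal H_r=-D'(0)$ on $v^\perp$. Let $\mathcal G$ be the Dirichlet Green kernel of $-\partial_t^2-R$ on $[0,r]$. Since $-R\ge I$, comparison gives
$$D(t),\,D'(t)=O(e^{-t}),\qquad \mathcal G(t,\tau)=O(e^{-|t-\tau|}).$$
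For two operators $R_0,R_1$, the Wronskian and resolvent identities read
$$D_1'(0)-D_0'(0)=\int_0^rD_0^{\mathsf T}(R_1-R_0)D_1\,dt,\tag{3.5}$$
$$D_1-D_0=\mathcal G_0(R_1-R_0)D_1,\qquad \mathcal G_1-\mathcal G_0=\mathcal G_0(R_1-R_0)\mathcal G_1,\tag{3.6}$$
where the kernels act as integral operators.

Now move $p$ with unit velocity $\xi\perp v$, keeping $q$ fixed. Variation of constants in $\det\mathcal A(r)$ gives
$$\langle Y_r(v),\xi\rangle=-\int_0^r\mathrm{tr}\big(\mathcal G(t,t)\,\delta R(t)\big)\,dt.\tag{3.7}$$
In this formula $J=D\xi$. We normalize the frames by $\Omega(r)=0$, so that $\delta R=O(e^{-t})$.

**Step 2: Proof of (a).** Replacing $r$ by $\infty$ changes $D$ and $\mathcal G(\cdot,\tau)$ by Jacobi tensors vanishing at 0. By comparison, $D,D'$ change by $O(e^{t-2r})$, and $\mathcal G(t,t)$ changes by $O(e^{2t-2r})$. Hence $\Omega$ changes by $O(e^{-r})$. This gives the rate for $\mathcal H_r$ and, by (3.7), the rate for $Y_r$.

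By (3.5), a derivative of $U_r$ in a unit direction is $-\int_0^r\mathrm{tr}(D^{\mathsf T}\delta R\,D)\,dt$. The integrand is $O(e^{(b-2)t})$, so the derivatives converge uniformly.

Take two vectors at small distance $\delta$ on a strong stable leaf, with asymptotic frames. Then $R_1-R_0=O(\delta e^{-t})$. By (3.6), the quantities $D,D',\Omega$ differ by $O(\delta e^{-t})$, and $\mathcal G(t,t)$ differs by $O(\delta)$. Formula (3.7) with $r=\infty$ gives the Lipschitz bound.

**Step 3: Proof of (b).** By comparison, the two geodesics are $O(e^{t-r})$ apart in $S\tilde M$ at time $t\le r$. Relate their initial frames by the smallest rotation taking $v_0$ to $v_1$. The frames also stay $O(e^{t-r})$ apart, because the triangle between the geodesics up to time $t$ has area $O(e^{t-r})$. So $R_1-R_0=O(e^{t-r})$, and (3.5) gives the estimate for $\mathcal H_r$.

By (3.6) and the Jacobi equation, $D,D'$ differ by $O(e^{-r})$, and $\mathcal G(t,t)$ differs by $O(e^{t-r})$. Hence $\Omega$ differs by $O(re^{-r})$, and (3.7) gives the estimate for $Y_r$.

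In exponential charts along the first frame orbit, the second orbit solves the linearized equation with error $O(e^{2(t-r)})$. By Duhamel's formula, it differs from the linearized solution by at most a constant times
$$e^{bt-2r}+\int_0^te^{b(t-\tau)}e^{2(\tau-r)}d\tau=O(e^{2(t-r)}),$$
since $b<2$. Therefore $R_1-R_0=\delta R+O(e^{2(t-r)})$, where $\delta R$ now corresponds to the vertical variation $(v_1-v_0)^\perp$. The charts may fail on a final interval of bounded length, but there this estimate is trivial.

Insert this in (3.5) and replace $D_1$ by $D_0$. Each of the two errors has integrand $O(e^{-2r})$, which proves the last estimate. □

**Theorem 3.7** *Let $M$ be a closed analytic manifold of dimension $d\ge2$, with sectional curvature in $[-b^2,-1]$ for some $b<2$. The following are equivalent:*

(i) *$M$ has constant curvature.*

(ii) *$M$ satisfies H4.*

(iii) *For some $h>\mathrm{inj}(M)$, the estimator (3.1) is continuous for every sample.*

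(iv) *Some systole is balanced.*

*Proof* Clearly (i) implies (ii). Lemma 3.1 gives (ii)⇒(iii)⇒(iv). Assume (iv), and let $c:\mathbb R\to\tilde M$ lift a balanced systole of length $\ell$. We first show that
$$Z:=\nabla^{\mathrm v}U+Y^\perp$$
vanishes, and then that $U$ is constant.

**Step 1: Continuation along bisectors.** Put $q=c(s)$ and $q'=c(s+\ell)$. At a point $p$ equidistant from them, let $v,v'$ be the unit vectors pointing to $q,q'$. The set of such points is an analytic hypersurface with normal $v-v'$.

The proper function $\rho(q,\cdot)+\rho(q',\cdot)$ has gradient $-(v+v')$. This is tangent to the bisector and vanishes on it only at the midpoint. Every component contains a minimum, so the bisector is connected.

By (iv), $j(q,\cdot)=j(q',\cdot)$ on the bisector near the midpoint. By analyticity, this holds on the whole bisector. Differentiating the logarithms along $v+v'$ gives, with $r'=\rho(p,q)$,
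$$2\big(U_{r'}(v')-U_{r'}(v)\big)+\langle Y_{r'}(v)+Y_{r'}(v'),\,v'-v\rangle=0.\tag{3.8}$$
The same holds for every $\Gamma$-translate of $c$.

Fix $o\in\tilde M$. Let $r=\rho(p,o)$, let $v_0$ point from $p$ to $o$, and set
$$z(p)=\nabla^{\mathrm v}U_r(v_0)+Y_r^\perp(v_0).$$
Suppose $q,q'$ stay in a compact set and $p$ tends to infinity on their bisector. Then $r'=r+O(1)$ and $\langle v_0,v'-v\rangle=O(e^{-2r})$. Expanding (3.8) about $v_0$ by Lemma 3.6 yields
$$\langle z(p),v'-v\rangle=O(r^2e^{-2r}).\tag{3.9}$$

**Step 2: Bisectors at infinity have no common tangent.** For $u\in S_o\tilde M$ and $q\in\tilde M$, put $p=\exp_o(ru)$ and $H_r(u,q)=\rho(p,q)-r$. With $v$ pointing from $p$ to $q$, and $\mathcal A$ the Jacobi tensor along $\sigma_u$,
$$\partial_uH_r(u,q)\,\omega=-\langle v,\mathcal A(r)\omega\rangle,\qquad \partial_rH_r=-\tfrac12|v-v_0|^2.\tag{3.10}$$
Since $\mathcal A(r)=O(e^{br})$, the estimates for $v-v_0$ and for the Hessians in Lemma 3.6 give $\partial_u\partial_rH_r=O(e^{(b-2)r})$. So $H_r$ converges to the Busemann function $H$ together with its first $u$-derivatives, uniformly in $u$ and locally uniformly in $q$.

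Identify $S_o\tilde M$ with the ideal boundary. If $u\neq c(\pm\infty)$, the function $H(u,c(\cdot))$ is proper and has positive second derivative. Hence
$$H(u,c(s))=H(u,c(s+\ell))$$
has a unique root $s(u)$, and this root is simple. The function $s$ is $C^1$, and $|s(u)|\to\infty$ as $u\to c(\pm\infty)$. So for $\phi\in C_c^\infty(\mathbb R)$, the function $\phi\circ s$ extends by zero to a $C^1$ function on the sphere.

Let $\mathcal N_u$ be the common kernel at $u$ of the differentials of all functions $\phi\circ s\circ\gamma$, with $\gamma\in\Gamma$. We claim that $\mathcal N=0$. The argument is in the spirit of Foulon's theorem on invariant foliations of spheres [4].

The set where $\dim\mathcal N_u$ is smallest is open and $\Gamma$-invariant. By minimality it is the whole sphere, so $\mathcal N$ is a continuous subbundle. If it were nonzero, Peano's theorem would give a nonconstant curve tangent to $\mathcal N$ and starting at $c(+\infty)$. Every $\phi\circ s$ would be constant along this curve, hence zero. The curve would then stay in the two-point set $\{c(\pm\infty)\}$, a contradiction.

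**Step 3: $Z=0$.** Suppose $Z(v_*)\ne0$. A lift of the ray of $v_*$ stays within bounded distance of the orbit $\Gamma o$. So there are points $p_n=\exp_o(r_nu_n)$, with $r_n\to\infty$, whose directions toward $o$ converge to $v_*$ in $SM$. By Lemma 3.6(a), $|z(p_n)|\to|Z(v_*)|$.

Write $z(p_n)=\mathcal A(r_n)\omega_n$. Then $|\omega_n|\ge C^{-1}e^{-br_n}$. Passing to a subsequence, $u_n\to u$ and $\omega_n/|\omega_n|\to\omega$.

Take $\gamma\in\Gamma$ with $\gamma u\ne c(\pm\infty)$. Since the root $s(\gamma u)$ is simple, there are $s_n\to s(\gamma u)$ such that $p_n$ is equidistant from $q_n=\gamma^{-1}c(s_n)$ and $q_n'=\gamma^{-1}c(s_n+\ell)$. By (3.9) and (3.10),
$$\big[\partial_uH_{r_n}(u_n,q_n)-\partial_uH_{r_n}(u_n,q_n')\big]\frac{\omega_n}{|\omega_n|}=O\big(r_n^2e^{(b-2)r_n}\big)\longrightarrow0.$$
Implicit differentiation gives $d(s\circ\gamma)\omega=0$. For the remaining $\gamma$, each $\phi\circ s\circ\gamma$ vanishes near $u$. Thus $0\neq\omega\in\mathcal N_u$, contradicting Step 2.

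**Step 4: An invariant distribution.** Differentiate the identity
$$\langle\nabla\log j(q,\cdot),\nabla\rho(q,\cdot)\rangle=\Delta\rho(q,\cdot)$$
tangentially to the spheres about $q$. Along a geodesic running toward $q$, with $r$ the remaining distance, this gives
$$\frac{D}{dt}Y_r^\perp=\mathcal H_r\big(Y_r^\perp+\nabla^{\mathrm v}U_r\big)-\nabla^{\mathrm h}U_r.$$
Integrate over a bounded time interval and let $r\to\infty$. We get $\mathcal XY^\perp=\mathcal HZ-\nabla^{\mathrm h}U$. Since $Z=0$, this becomes
$$\mathcal X\nabla^{\mathrm v}U=\nabla^{\mathrm h}U,$$
which is Hamel's equation from projective Finsler geometry. By (2.2), the distribution
$$w=\mathrm{div}^{\mathrm v}\nabla^{\mathrm v}U+(d-1)U$$
satisfies $\mathcal Xw=0$.

**Step 5: $U$ is constant.** Split the vertical vector field $\nabla^{\mathrm v}U=-Y^\perp$ as $V^s+V^u$ along $E^s\oplus E^u$. By Theorem 2.4 and Lemma 3.6(a), the coefficients of $V^s$ in a local $C^1$ frame of $E^s$ are Lipschitz along stable leaves. So $V^s$ has bounded distributional divergence for the Liouville probability measure $\mu$.

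Put $f=(d-1)U+\mathrm{div}_\mu V^s\in L^\infty$. For smooth $\psi$,
$$\langle w,\psi\rangle=\int f\psi\,d\mu-\int d\psi(V^u)\,d\mu.$$
Replace $\psi$ by $\psi\circ\varphi_{-t}$ and let $t\to\infty$. The left side does not change. The last term tends to zero because $\varphi_{-t}$ contracts $E^u$. By mixing, $\langle w,\psi\rangle=\int f\,d\mu\int\psi\,d\mu$. Hence $w$ is a constant, say $(d-1)m$.

On each unit sphere, $U-m$ is therefore a spherical harmonic of degree one: $U(v)=m+\langle v,N(p)\rangle$. Consequently
$$Y(v)=-U(v)v-\nabla^{\mathrm v}U=-mv-N(p).$$
For $p'$ inside the sphere $S(p,r)$, let $\vartheta$ be the angle at $q$ between the directions to $p$ and $p'$. The integral
$$\int_{S(p,r)}\frac{\cos\vartheta}{j(q,p')}\,d\mathrm{area}(q)$$
is the full solid angle at $p'$, so it does not depend on $p'$. Differentiating at $p'=p$ gives $\int_{S_p\tilde M}Y_r(v)\,dv=0$. Letting $r\to\infty$, we get $N=0$.

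Thus all horospheres have mean curvature $m$, and $M$ is locally symmetric by Theorem 2.5. The rank-one symmetric spaces of nonconstant curvature have curvature ratio exactly 4. They are excluded by $b<2$, so (i) holds. □

## 4 Examples and an application

### 4.1 Examples

On $\mathbb R^2/(2\pi\mathbb Z)^2$, consider
$$g=(1+\varepsilon\cos2x+\varepsilon\cos2y)(dx^2+dy^2).$$
For small $\varepsilon\ne0$, the curvature is $O(\varepsilon)$ and the diameter is bounded, so no minimizer has conjugate endpoints. By Theorem 3.5, this nonflat torus satisfies H4.

The same metric on $\mathbb R^2/(\pi\mathbb Z)^2$ violates H4, because its conformal factor is not invariant under half the lattice. So H4 does not force harmonicity, and it is not determined by the local geometry.

Closed complex hyperbolic manifolds of complex dimension at least 2 satisfy H4, since $\theta\ge1$ is a function of distance. Their curvature fills $[-4,-1]$. Hence Theorem 3.7 fails for $b=2$.

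### 4.2 Strongly mixing samples

The discontinuity also occurs for typical samples.

**Corollary 4.1** *Let $M$ have nonconstant curvature. Assume that it is either as in Theorem 3.7, or a closed orientable analytic surface of genus at least 2. Fix $h$ greater than half the length of a systole. Let $(X_i)$ be stationary and strongly mixing, with a positive marginal density, and suppose each pair $(X_0,X_k)$, $k\ge1$, has a density. Then, almost surely, $\hat f_n$ is discontinuous for all large $n$.*

*Proof* By Theorem 3.5(i) or Theorem 3.7, the systole is not balanced. So $\theta_1\ne\theta_2$ at some double pair at distance less than $h$. The implicit function theorem gives an open set $O$ and a smooth map $q$ on $O$ such that every $(p,q(p))$ is a pair of this kind.

By ergodicity, some $X_i$ falls in $O$. The $i$th term of (3.1) then jumps at $q(X_i)$. Cut loci are null sets and the pairs have densities, so almost surely $X_k\notin\mathrm{Cut}(q(X_i))$ for all $k\neq i$. All other terms are therefore continuous at that point. □

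## 5 Conclusion and perspectives

We have determined when H4 holds for closed orientable analytic surfaces, and for closed analytic manifolds of strictly quarter-pinched negative curvature. In the second class, the critical bandwidth is infinite in constant curvature and equals the injectivity radius otherwise. The usual bandwidth restriction is thus exactly sharp for continuity on every such manifold of nonconstant curvature.

The results also have a probabilistic reading. A short-time Brownian bridge chooses among finitely many nonconjugate minimizers with probabilities proportional to $\theta^{-1/2}$ [14]. In the two classes above, and when no minimizer has conjugate endpoints, our theorems identify the manifolds on which this choice is always uniform.

Three questions remain open. The global rigidity theorems use analyticity, and we have not proved them for smooth metrics. Nonorientable surfaces are covered only under the pinching assumption. Finally, we do not know whether H4 characterizes locally symmetric spaces among all closed negatively curved manifolds.
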